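# Top-k Error Feedback under an ℓ1 Penalty: Tight Round Complexity of FedCEF for Non-Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback with Top-$k$ sparsification in dimension $p$ is usually analyzed through the contraction factor $k/p$, which ignores any sparsity induced by the regularizer. We determine how far the guarantee of FedCEF (Qiu et al., 2026) can be improved for Top-$k$ and the penalty $\lambda\|x\|_1$. The losses are $L$-smooth, possibly non-convex, and satisfy a growth condition with initial gap $\Delta$ that covers both nonnegative losses and bounded gradients. Let $s=L\Delta/\lambda^2\le p$ and $\kappa=L\Delta/\varepsilon^2\ge1$. With short local steps, and with exact gradients or large batches, the unmodified algorithm reaches an $\varepsilon$-stationary point in
$$\mathcal O\Big(\kappa+\tfrac1k\min\big\{\kappa\sqrt{sp},\ s\kappa^{3/2}\big\}\Big)$$
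rounds. The best earlier bound we know of is $\mathcal O(\kappa p/k)$. We prove a matching lower bound for every constant choice of the two step sizes, the momentum and the number of local steps. It holds when $s$, $\kappa$ and the slowdown factor exceed an absolute constant, and it uses bounded exact gradients and a large but absolute number of clients. In this regime the best dimension-free complexity of FedCEF is of order $\varepsilon^{-3}$.

**Index Terms:** Federated Composite Optimization, Error Feedback, Top-$k$ Sparsification, Lower Bounds.

## I. Introduction

Federated learning systems often limit each client to a few coordinates per round. They also often train with an $\ell_1$ penalty, so that the final model has few nonzero coordinates. It is natural to hope that a sparse model can be trained with equally sparse messages.

FedCEF, proposed by Qiu et al. [1], combines the two. It takes decoupled proximal local steps, and it uses one compressed control variate both to correct client drift and to feed back compression error. Its experiments pair Top-$k$ with an $\ell_1$ penalty. Its theorem, however, sees the compressor only through a contraction factor and the penalty only through a subgradient bound. For Top-$k$, the theorem requires a global step size of order $(k/p)^2/L$ or less, and it leaves a residual that grows with the subgradient bound.

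This paper asks what the true round complexity of that pairing is. The penalty helps, because soft thresholding absorbs small errors on inactive coordinates. But Top-$k$ cannot tell which coordinates are inactive, so it may spend its whole budget on them. We quantify both effects, and the resulting bounds match.

### A. Related work

**Error Feedback for Composite Problems.** Error feedback originates in [2] and was analyzed for sparsification in [3]. Under bounded gradients, a classical bound has a term of order $(p/k)\varepsilon^{-3}$ [4]. EF21 [5] and its proximal version [6] need $\mathcal O((p/k)\varepsilon^{-2})$ rounds. This bound predicts no saving in total communication over uncompressed gradient descent. FedCEF builds on the momentum variants [7], [8] and on the local steps of [9]. For uncompressed composite methods, [10] removes the bounded-subgradient assumption.

**Guarantees Beyond the Contraction Factor.** The closest positive result is [11], where EF21 with Top-$k$ beats gradient descent when each feature belongs to few clients. Our losses may depend on all coordinates. Dimension-free buffer bounds are obtained in [12] for a different recursion with damped feedback, and that argument does not cover EF21. Purpose-built methods exploit $\ell_1$ structure in convex problems, through mirror descent [13], support identification [14], or greedy coordinate rules that know the regularizer [15].

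**Lower Bounds.** The contraction factor is unavoidable for a worst-case compressor [16]. Tight rates for EF21 over all contractive compressors are known for smooth strongly convex problems [17]. Neither result determines the behavior of Top-$k$ with a penalty. Our view of Top-$k$ as a greedy server of accumulating backlogs resembles the cup game of [18]. Building a hard function around a predictable trajectory is an idea used in [19].

### B. Contributions

Let $\omega=\sqrt{s\min\{p,s\kappa\}}/k$, with $s\le p$ and $\kappa\ge1$.

1. Under a growth condition, FedCEF with short local steps and exact or large-batch gradients needs $\mathcal O(\kappa(1+\omega))$ rounds, with no subgradient residual (Theorem 1). This includes proximal EF21. For $k\le\sqrt{sp}$, it improves the bound of [6] by a factor of order at least $\sqrt{p/s}$.
2. If $s$, $\kappa$ and $\omega$ exceed an absolute constant, every constant tuning of FedCEF needs $\Omega(\kappa\omega)$ rounds on some instance with an absolute number of clients (Theorem 2).
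3. For small $\varepsilon$, the worst-case message size at which compression stops costing rounds is therefore of order $\sqrt{sp}$, although the relevant stationary points have only $\mathcal O(s)$ nonzero entries. In the same regime, the $\mathcal O(1/T)$ rate of [1] cannot be made dimension-free.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm. For vectors or scalars $a_1,\dots,a_N$ held by the clients, $\|a_\bullet\|=(\frac1N\sum_i\|a_i\|^2)^{1/2}$. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## II. Problem Formulation

We consider
$$\min_{x\in\mathbb R^p}F(x)=f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad h(x)=\lambda\|x\|_1,\quad\lambda>0 .$$
As in [1], stationarity is measured by
$$G_\gamma(z)=\gamma^{-1}\big(z-\mathrm{prox}_{\gamma h}(z-\gamma\nabla f(z))\big).$$

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Given the past, each mini-batch gradient $g_i(x)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2/B$.

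**Assumption 3 (Growth).** There is a number $F_{\rm low}$ such that $\|\nabla f_\bullet(x)\|^2\le2L(F(x)-F_{\rm low})$ for all $x$.

For the starting point $z^0$ and a target accuracy $\varepsilon$, set $\Delta=F(z^0)-F_{\rm low}$ and
$$s=\frac{L\Delta}{\lambda^2},\qquad\kappa=\frac{L\Delta}{\varepsilon^2},\qquad m=\min\{p,s\kappa\},\qquad\omega=\frac{\sqrt{sm}}k .$$

**Remark 1 (Comparison with Existing Assumptions).** Assumption 3 is not made in [1] or [6]. It holds with $F_{\rm low}=0$ for nonnegative losses, because then $\|\nabla f_i\|^2\le2Lf_i$. It also holds with $F_{\rm low}=\inf F-M^2/(2L)$ if $F$ is bounded below and $\|\nabla f_i\|\le M$.

The number $s$ is a sparsity level. At a stationary point, $|\partial_jf|=\lambda$ on the support. So a stationary point with $F\le F(z^0)$ has at most $2s$ nonzero entries.

**Definition 1 (Top-$k$).** For $1\le k\le p$, the map $\mathcal C$ keeps the $k$ entries of largest magnitude and sets the others to zero. Ties go to the smaller index.

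## III. The Algorithm

### A. FedCEF

The parameters are $\alpha,\beta>0$, $\eta\in(0,1]$ and an integer $K\ge1$. Initially $v_i^0=c_i^0=0$, and always $c^t=\frac1N\sum_ic_i^t$. In round $t$, client $i$ sets $\hat x_i^{t,0}=x_i^{t,0}=z^t$. For $0\le\ell<K$ it computes
$$\hat x_i^{t,\ell+1}=\hat x_i^{t,\ell}-\alpha\big(g_i(x_i^{t,\ell})+c^t-c_i^t\big),\qquad x_i^{t,\ell+1}=\mathrm{prox}_{(\ell+1)\alpha h}(\hat x_i^{t,\ell+1}).$$
With $g_i^t=\frac1K\sum_{\ell<K}g_i(x_i^{t,\ell})$, the round ends with
$$v_i^{t+1}=(1-\eta)v_i^t+\eta g_i^t,\qquad c_i^{t+1}=c_i^t+\mathcal C(v_i^{t+1}-c_i^t),\qquad z^{t+1}=\mathrm{prox}_{\beta h}(z^t-\beta c^{t+1}).$$
This is Algorithm 1 of [1]. For $K=1$ the iterates do not depend on $\alpha$, and for $K=\eta=1$ the method is proximal EF21.

Note that the update overwrites $k$ entries of $c_i$ by the current entries of $v_i$. Every entry of $c_i^t$ is thus a present or past value of the same entry of $v_i$.

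### B. Mechanism of Crowding Out

The following heuristic explains $\omega$; the proofs do not use it. Suppose a gradient moves by $d$ per round, spread evenly over $m$ inactive coordinates. Each of them waits $m/k$ rounds for service and accumulates an error of $d\sqrt m/k$. Smaller errors elsewhere are never served.

The $s$ active coordinates can therefore carry a total error of $\omega d$. Since $d\approx L\beta\varepsilon$, keeping this error below $\varepsilon$ requires $L\beta\lesssim1/\omega$. The distracting entries must have size $\varepsilon/\sqrt s$, so Assumption 3 allows only about $s\kappa$ of them.

## IV. Theoretical Analysis

Replacing $F(x)$ by $F(\sqrt{\Delta/L}\,x)/\Delta$ multiplies the step sizes by $L$ and divides all gradients by $\sqrt{L\Delta}$. In the lemmas and appendices we therefore take
$$L=\Delta=1,\qquad\lambda=s^{-1/2},\qquad\varepsilon=\kappa^{-1/2}.$$
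We write $\mathcal Q=[-\lambda/16,\lambda/16]^p$.

### A. Key Lemmas

The first lemma shows that the proximal step feels a compression error $r$ mainly through $\|r\|_\infty$.

**Lemma 1 (Thresholded Descent).** Let Assumption 1 hold and let $\beta\le1/2$. Let $z^+=\mathrm{prox}_{\beta h}(z-\beta c)$, $u=(z-z^+)/\beta$ and $\nabla f(z)-c=e+r$. Put
$$E=4\|e\|^2+2s\big(16\|\nabla f(z)\|^2+256\,\mathrm{dist}(r,\mathcal Q)^2\big)\|r\|_\infty^2 .$$
Then
$$F(z^+)\le F(z)-\tfrac\beta4\|u\|^2+\tfrac\beta2E,\qquad\|G_\beta(z)\|^2\le\tfrac{25}4\|u\|^2+2E .$$

*Proof.* See Appendix A.

The next lemma controls the residual quantities in $E$. The minimum in (1) produces the two regimes of $\omega$.

**Lemma 2 (Top-$k$ Residual).** Let $v^0=c^0=0$, $v^{t+1}=v^t+a^t+d^t$ and $c^{t+1}=c^t+\mathcal C(v^{t+1}-c^t)$. Put $r^t=v^t-c^t$ and $H_n^2=\sum_{t=1}^n\|r^t\|_\infty^2$. Then
$$\frac k6H_n^2\le\sum_{t<n}\Big(\|v^t\|\|a^t\|+\min\{\|v^t\|,\sqrt p\,\|r^t\|_\infty\}\|d^t\|+\|a^t\|^2+\|d^t\|^2\Big),\tag{1}$$
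$$\mathrm{dist}(r^n,\mathcal Q)\le\sum_{t<n}\|a^t\|+16\sqrt s\,H_n\Big(\sum_{t<n}\|d^t\|^2\Big)^{1/2},\tag{2}$$
$$\|c^n\|\le\sum_{t<n}\big(\|a^t\|+\|d^t\|\big).\tag{3}$$

*Proof.* See Appendix B.

To treat local steps, define $b_i^t=g_i^t-\nabla f_i(z^t)$, $y_i^t=\nabla f_i(z^t)-c_i^t$ and
$$\xi_i^t=\frac1K\max_{\ell\le K}\Big\|\sum_{\ell'<\ell}\big(g_i(x_i^{t,\ell'})-\nabla f_i(x_i^{t,\ell'})\big)\Big\|.$$

**Lemma 3 (Local Drift).** Let Assumption 1 hold and let $\alpha K\le\min\{\beta,1/2\}$. Then
$$\|b_\bullet^t\|\le2\beta\|G_\beta(z^t)\|+2\|\xi_\bullet^t\|+2\alpha K\|y_\bullet^t\|.$$

*Proof.* See Appendix C.

The last lemma drives the lower bound. A sufficiently intermittent signal on a set $Y$ of decoy coordinates prevents every other coordinate from being transmitted at a large value.

**Lemma 4 (Crowding Out).** Let $A,P>0$ and $|Y|\ge k(16P+1)$. Let $c^0=0$ and $c^t=c^{t-1}+\mathcal C(v^t-c^{t-1})$ for $1\le t\le n$. Suppose that numbers $\psi^t\ge0$ satisfy
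$$\sum_{t\in I}\psi^t\le|I|/16+P\quad\text{for every interval }I\subseteq\{1,\dots,n\}.\tag{4}$$
Suppose also that $v_j^t=-8A\psi^t$ for $j\in Y$ and $|v_j^t|\le A\max\{\psi^t,1/8\}$ for $j\notin Y$. Then $|c_j^t|\le A/2$ for all $j\notin Y$ and $t\le n$.

*Proof.* See Appendix D.

### B. Main Results

The theorems are stated in the original units.

**Theorem 1 (Upper Bound).** There is an absolute constant $\theta_0\in(0,1/2]$ with the following property. Let Assumptions 1–3 hold, with $s\le p$ and $\kappa\ge1$. Put $W=1+\omega$, fix $\delta\in(0,1)$, and choose
$$\beta=\frac{\theta_0}{LW},\quad T=\Big\lceil\frac{40\kappa W}{\theta_0}\Big\rceil,\quad\frac1W\le\eta\le1,\quad\alpha K\le\frac1{8LT},\quad KB\ge\frac{164(\eta W)^2\sigma^2}{\theta_0^2\,\delta\,\varepsilon^2}.$$
Then, with probability at least $1-\delta$ (and surely if $\sigma=0$),
$$\frac1T\sum_{t<T}\|G_\beta(z^t)\|^2\le\varepsilon^2 .$$

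*Proof.* See Appendix E.

**Theorem 2 (Lower Bound).** There are absolute constants $N_0$ and $C_0$ with the following property. Let $L,\Delta,\lambda,\varepsilon,p,k$ satisfy $s\le p$ and $\min\{s,\kappa,\omega\}\ge C_0$. Let $\alpha,\beta>0$, $\eta\in(0,1]$ and $K\ge1$ be arbitrary. Then there are $N=N_0$ losses satisfying Assumption 1, and a point $z^0$, such that
$$\sup_{i,x}\|\nabla f_i(x)\|\le\sqrt{L\Delta},\qquad F(z^0)-\inf F\le\Delta/2,\tag{5}$$
and FedCEF with exact gradients satisfies
$$\|G_\gamma(z^t)\|\ge2\varepsilon\qquad\text{for all }\gamma>0\text{ and all }t\le\kappa\omega/C_0 .$$

*Proof.* See Appendix F.

Condition (5) implies Assumption 3 with $F_{\rm low}=F(z^0)-\Delta$. Duplicating clients extends Theorem 2 to every multiple of $N_0$. In the regime of Theorem 2, the worst-case number of rounds of optimally tuned FedCEF with exact gradients is therefore
$$\Theta\Big(\frac{L\Delta}{\varepsilon^2}\cdot\frac{\sqrt{sp}}k\Big)\ \text{ if }p\le s\kappa,\qquad\qquad\Theta\Big(\frac sk\cdot\frac{(L\Delta)^{3/2}}{\varepsilon^3}\Big)\ \text{ if }p\ge s\kappa .$$

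**Remark 2 (Interpretation and Scope).**

- **Communication.** Theorem 1 uses $\mathcal O(\kappa(k+\sqrt{sm}))$ uplink entries per client, against $\mathcal O(\kappa p)$ without compression. No argument based only on the contraction factor can give a dimension-free bound. Random sparsification has the same factor, and it waits $p/k$ rounds on average before sending a given coordinate.
- **Limits of Theorem 1.** It concerns rounds and makes no claim of linear speedup in $N$. It needs a penalty with $\lambda^2\ge L\Delta/p$, so we do not offer it as an explanation of the experiments in [1], which use $\lambda=10^{-5}$.
- **Limits of Theorem 2.** It concerns FedCEF as defined, with constant parameters and zero initial memories. Its losses are not required to be nonnegative, so tightness is proved for Assumption 3 and for the subclass (5). The constants are not optimized, and our proof gives $N_0\approx5\cdot10^8$.

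## V. Conclusion

Under the growth condition, an $\ell_1$ penalty reduces the slowdown of Top-$k$ error feedback from $p/k$ to $1+\sqrt{s\min\{p,s\kappa\}}/k$, with no change to the algorithm. In the regime of Theorem 2, no constant choice of step sizes, momentum or local work improves this order. The obstruction is that Top-$k$ keeps serving coordinates that the proximal step discards. We leave open whether it persists for convex losses.

## Appendix A: Proof of Lemma 1

Write $g=\nabla f(z)$ and $G=G_\beta(z)$, and let
$$\mu_j=g_j(z_j^+-z_j)+\lambda(|z_j^+|-|z_j|).$$
Smoothness gives $F(z^+)\le F(z)+\sum_j\mu_j+\frac{\beta^2}2\|u\|^2$. For every $j$, the inclusion $u_j-c_j\in\lambda\partial|z_j^+|$ and nonexpansiveness give
$$\mu_j\le-\beta u_j^2-\beta(g_j-c_j)u_j\le-\tfrac\beta2u_j^2+\tfrac\beta2(g_j-c_j)^2,\qquad|G_j|\le|u_j|+|g_j-c_j| .$$

Let $S$ be the set of $j$ with $|g_j|>\lambda/4$ or $|c_j|>\lambda/2$. Take $j\notin S$, and assume by symmetry that $z_j\ge0$. Then $z_j^+\ge0$, and
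$$u_j=\min\{z_j/\beta,\lambda+c_j\}\in[0,3\lambda/2],\qquad G_j=\min\{z_j/\beta,\lambda+g_j\}.$$
Hence $\mu_j=-\beta(\lambda+g_j)u_j\le-\frac\beta2u_j^2$ and $0\le G_j\le\frac52u_j$.

Both claims now follow if $\sum_{j\in S}(e_j+r_j)^2\le E$. Let $S'$ be the set of $j$ with $|g_j|>\lambda/4$ or $|r_j|>\lambda/8$. Then
$$|S'|\le16s\|g\|^2+256s\,\mathrm{dist}(r,\mathcal Q)^2 .$$
On $S\setminus S'$ we have $|e_j+r_j|>\lambda/4$ and $|r_j|\le\lambda/8$, so $|r_j|\le|e_j|$. Therefore
$$\sum_{j\in S}(e_j+r_j)^2\le4\|e\|^2+2|S'|\,\|r\|_\infty^2\le E.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

For real $v$ and $c$, define the potential
$$\Phi(v,c)=\Big|\int_c^v\min\{|x|,|x-c|\}\,dx\Big| .$$
It vanishes when $v=c$. Its integrand is 1-Lipschitz, so
$$\Phi(v+d,c)\le\Phi(v,c)+\min\{|v|,|v-c|\}\,|d|+d^2/2.\tag{6}$$

With $l=|v-c|$, the potential equals $\int_0^l\min\{x,|x-x_0|\}\,dx$ for some real $x_0$. Projecting $x_0$ onto $[0,l]$ does not increase this integral. For $x_0\in[0,l]$ it equals $x_0^2/4+(l-x_0)^2/2\ge l^2/6$. Thus $\Phi(v,c)\ge(v-c)^2/6$.

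Now track $\sum_j\Phi(v_j,c_j)$, which starts at zero and stays nonnegative. By (6) and Cauchy–Schwarz, replacing $v^t$ by $v^{t+1}$ raises it by at most the $t$-th summand of (1). The Top-$k$ update then resets $k$ terms to zero. Each of those coordinates had $|v_j^{t+1}-c_j^t|\ge\|r^{t+1}\|_\infty$, so the sum drops by at least $\frac k6\|r^{t+1}\|_\infty^2$. Telescoping proves (1).

Setting coordinates to zero does not increase the distance to $\mathcal Q$. Hence
$$\mathrm{dist}(r^{t+1},\mathcal Q)\le\mathrm{dist}(r^t,\mathcal Q)+\|a^t\|+\|d^t\|.$$
Let $t_0\le n$ be the last time with $r^{t_0}\in\mathcal Q$. At each later time $\|r^t\|_\infty>\lambda/16$, so $n-t_0\le256sH_n^2$. Summing from $t_0$ and applying Cauchy–Schwarz proves (2).

Finally, $|c_j^n|\le\sum_{t<n}|v_j^{t+1}-v_j^t|$ for each $j$, and Minkowski's inequality gives (3). $\blacksquare$

## Appendix C: Proof of Lemma 3

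We use the standard fact that $\gamma\|G_\gamma(z)\|$ is nondecreasing in $\gamma$ [20, Ch. 10]. For $\ell\le K$, the point $\mathrm{prox}_{\ell\alpha h}(z^t-\ell\alpha\nabla f(z^t))$ is therefore within $\beta\|G_\beta(z^t)\|$ of $z^t$.

Let $R_i=\max_{\ell<K}\|x_i^{t,\ell}-z^t\|$, and let $y^t$ be the mean of the $y_i^t$. Comparing $x_i^{t,\ell}$ with the point above and using nonexpansiveness gives
$$R_i\le\beta\|G_\beta(z^t)\|+\alpha K\big(\xi_i^t+R_i+\|y_i^t-y^t\|\big).$$
Since $\alpha K\le1/2$, it follows that
$$R_i\le2\beta\|G_\beta(z^t)\|+\xi_i^t+2\alpha K\|y_i^t-y^t\|.$$
The claim follows from $\|b_i^t\|\le R_i+\xi_i^t$ and $\frac1N\sum_i\|y_i^t-y^t\|^2\le\|y_\bullet^t\|^2$. $\blacksquare$

## Appendix D: Proof of Lemma 4

We use induction on $t$. Call a decoy $j\in Y$ *stale* if $|c_j|>2A$. Call round $t$ *loud* if $\psi^t>1/8$, and *quiet* otherwise. Every decoy has $c_j\le0$.

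In a quiet round, let $u=8A\psi^t\le A$. The residuals $|v_j^t-c_j^{t-1}|$ compare as follows:

- A stale decoy has residual greater than $2A-u\ge A$.
- Any other decoy has residual at most $2A-u$.
- A coordinate outside $Y$ has residual at most $A/8+A/2<A$, by induction.

So a quiet round refreshes $k$ stale decoys, or all of them if there are fewer, and it creates none. A loud round creates at most $k$.

By (4), an interval $I$ contains at most $|I|/2+8P$ loud rounds. Loud rounds thus outnumber quiet ones by at most $16P$ in every interval. Consequently at most $16kP$ decoys are stale before round $t$, and at least $k$ are not.

Suppose that $j\notin Y$ has $|v_j^t|>A/2$. Then $\psi^t>1/2$, and the residual of $j$ is at most $A\psi^t+A/2<2A\psi^t$. Each non-stale decoy has residual at least $8A\psi^t-2A>4A\psi^t$. So $j$ is not selected, which completes the induction. $\blacksquare$

## Appendix E: Proof of Theorem 1

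Shift the losses so that $F_{\rm low}=0$. Then $F\ge0$ and $F(z^0)=1$. No implicit constant below depends on $\theta_0$. We use $\beta\le1/W\le\eta$, $40\kappa\le T\beta\le41\kappa$ and $\alpha K\le\beta\le1/2$.

Doob's inequality gives $\mathbb E(\xi_i^t)^2\le4\sigma^2/(KB)$. By Markov's inequality and the batch condition,
$$\eta^2\sum_{t<T}\|\xi_\bullet^t\|^2\le\beta$$
with probability at least $1-\delta$. We work on this event.

Let $u^t=(z^t-z^{t+1})/\beta$. We prove by induction on $n\le T$ that
$$\max_{t\le n}F(z^t)\le2,\qquad\sum_{t<n}\|u^t\|^2\le6/\beta,\qquad\sum_{t<n}\|G_\beta(z^t)\|^2\le40/\beta.\tag{7}$$
The case $n=0$ is trivial, and the case $n=T$ proves the theorem. Assume (7) for some $n<T$, and write $[a]=(\sum_{t=0}^n\|a_\bullet^t\|^2)^{1/2}$.

Assumption 3 gives $\|\nabla f_\bullet(z^0)\|\le\sqrt2$ and $\|\nabla f_\bullet(z^t)\|\le2$ for $t\le n$. An exact proximal gradient step from $z^n$ decreases $F$ by at least $\frac\beta2\|G_\beta(z^n)\|^2$. Hence $\sum_{t\le n}\|G_\beta(z^t)\|^2\le44/\beta$.

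**Bounding the increments of $v_i$.** Put $w_i^t=\nabla f_i(z^t)-v_i^t-(1-\eta)^t\nabla f_i(z^0)$. Then $w_i^0=0$ and
$$w_i^{t+1}=(1-\eta)w_i^t-\eta b_i^t+\nabla f_i(z^{t+1})-\nabla f_i(z^t).$$
Summing this geometric recursion in $\ell_2$ gives $[w]\le[b]+\sqrt{6\beta}/\eta$.

We have $v_i^{t+1}-v_i^t=a_i^t+d_i^t$, where
$$a_i^t=\eta(1-\eta)^t\nabla f_i(z^0),\qquad d_i^t=\eta(w_i^t+b_i^t).$$
Thus $\sum_t\|a_\bullet^t\|\le\sqrt2$ and $[d]\le2\eta[b]+\sqrt{6\beta}$.

By (3), $\|y_\bullet^t\|\le4+\sqrt T[d]$ for $t\le n$. Lemma 3 and $\alpha K\le1/(8T)$ then give
$$\eta[b]\le2\sqrt{44\beta}+2\sqrt\beta+T^{-1/2}+\tfrac14[d]\le17\sqrt\beta+\tfrac14[d].$$
Combining the two inequalities between $[b]$ and $[d]$ yields
$$[d]\le74\sqrt\beta,\qquad\eta[b]\le36\sqrt\beta .$$

Since $v_i^t$ is an exponential average of the vectors $\nabla f_i(z^{t'})+b_i^{t'}$, we get $\|v_\bullet^t\|\le2+\sqrt\eta\,[b]\le38$ for $t\le n$. The momentum error is
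$$e_i^t:=\nabla f_i(z^t)-v_i^{t+1}=(1-\eta)^{t+1}\nabla f_i(z^0)+(1-\eta)w_i^t-\eta b_i^t,$$
so $[e]^2=\mathcal O(1/\eta+\beta/\eta^2)=\mathcal O(W)$.

**Bounding the residual.** Let $r_i^t=v_i^t-c_i^t$ and $H^2=\frac1N\sum_i\sum_{t=1}^{n+1}\|r_i^t\|_\infty^2$. Averaging (1) over the clients and applying Cauchy–Schwarz gives
$$kH^2=\mathcal O\big(1+\min\{\sqrt{T\beta},\ \sqrt{p\beta}\,H\}\big).$$

If $m=s\kappa$, the first entry of the minimum gives $sH^2=\mathcal O(s\sqrt\kappa/k)=\mathcal O(\omega)$. If $m=p$, the second entry gives $sH^2=\mathcal O(s/k+\omega^2\beta)$, and $s/k\le\omega$. In both cases $sH^2=\mathcal O(W)$.

Let $r^t$ be the mean of the $r_i^t$. Convexity of the distance, (2) and Cauchy–Schwarz give, for $t\le n+1$,
$$\mathrm{dist}(r^t,\mathcal Q)\le\sqrt2+16\sqrt s\,H[d]=\mathcal O(1+\sqrt{W\beta})=\mathcal O(1).$$

**Closing the induction.** Apply Lemma 1 in round $t\le n$, with $e$ the mean of the $e_i^t$ and $r=r^{t+1}$. The resulting errors $E^t$ satisfy
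$$\sum_{t\le n}E^t=\mathcal O([e]^2+sH^2)\le C_1W$$
for an absolute constant $C_1$. Take $\theta_0=\min\{1/2,1/C_1\}$, so that $\beta\sum_{t\le n}E^t\le1$. Then
$$F(z^{n+1})+\frac\beta4\sum_{t\le n}\|u^t\|^2\le\frac32,\qquad\sum_{t\le n}\|G_\beta(z^t)\|^2\le\frac{25}4\cdot\frac6\beta+\frac2\beta\le\frac{40}\beta .$$
This proves (7) for $n+1$. $\blacksquare$

## Appendix F: Proof of Theorem 2

Set
$$d_0=64\cdot514,\qquad J=64\cdot257\,d_0,\qquad N=N_0=J+3 .$$
The remaining absolute constants are chosen in this order: $\theta_1$ small, $\theta_2$ small, $C_2$ large, $C_3=\max\{C_2^2,8/\theta_2\}$, and $C_0$ large. Put $T_1=\kappa\omega/(16C_2^2)$.

Let $\zeta(x)=\int_0^x\min\{1,\max\{0,x'\}\}\,dx'$. It vanishes for $x\le0$ and satisfies $\zeta(x)\ge x-1/2$. We repeatedly use the following fact: if $z_j\ge0$ and $\partial_jf(z)=-\lambda-a$ with $a>0$, then $|G_\gamma(z)_j|=a$ for every $\gamma>0$.

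If $K=1$ we may assume $\alpha\le4$. The three cases below then cover all parameters. In the first two, all clients have the same loss, so $c_i^t=c^t$, and we start at $z^0=0$.

### Case 1: $K\ge2$ and $\alpha>4$

Let $n=\lfloor s/4\rfloor$, $w=n^{-1/2}\sum_{j\le n}z_j$ and
$$f(z)=-\lambda\sqrt n\,w-2\varepsilon\int_0^w\phi .$$
The continuous function $\phi$ equals $1$ on $(-\infty,0]$ and $-1$ on $[4\varepsilon,\alpha\varepsilon]$. On $[2\alpha\varepsilon,\infty)$ it equals $-1$ if $K$ is even and $-1/2$ if $K$ is odd. It is linear in between. Then $f$ is 1-smooth, $\|\nabla f\|\le1$ and $F\ge-2\varepsilon^2$, so (5) holds.

If $z^t=0$, the local iterates satisfy $w^\ell=2\alpha\varepsilon\max\{S_\ell,0\}$, where $S_\ell=\sum_{\ell'<\ell}\phi(w^{\ell'})$. The sequence $S_0,S_1,\dots$ is
$$0,1,0,1,\dots\quad(K\text{ even}),\qquad\qquad0,1,\tfrac12,-\tfrac12,\tfrac12,-\tfrac12,\dots\quad(K\text{ odd}).$$
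So $S_K\in\{0,-1/2\}$. The first $n$ entries of $g_i^t$ equal $-\lambda-2\varepsilon S_K/(K\sqrt n)\in[-\lambda,0]$, and the others vanish.

By induction, all entries of $c^{t+1}$ lie in $[-\lambda,0]$ and $z^{t+1}=0$. The iterates never move, while $\|G_\gamma(0)\|=2\varepsilon$.

### Case 2: $\alpha\le4$, and either $\beta\omega\le C_3$ or $\alpha K\ge\beta T_1$

Let $X=1/(8\varepsilon)$ and
$$f(z)=-(\lambda+2\varepsilon)z_1+2\varepsilon\zeta(z_1-X).$$
This loss is 1-smooth and satisfies (5). Only the first coordinate moves, and $\|G_\gamma(z)\|=2\varepsilon$ whenever $z_1\in[0,X]$.

Suppose $z_1^t\in[0,X]$. Each local step moves forward by at most $2\alpha\varepsilon$, and the motion stops beyond $X+1$. The total local displacement is thus at most $X+1+8\varepsilon\le2X$. It follows that the first entry of $g_i^t$ lies in $[-\lambda-\bar e,-\lambda]$, where
$$\bar e=\min\{2\varepsilon,\ 2X/(\alpha K)\}.$$

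Therefore $0\le z_1^{t+1}\le z_1^t+\beta\bar e$. The iterate stays in $[0,X]$ for all
$$t\le\frac X{\beta\bar e}=\max\Big\{\frac\kappa{16\beta},\frac{\alpha K}{2\beta}\Big\},$$
and the right side is at least $\kappa\omega/C_0$.

### Case 3: $\alpha\le4$, $\beta\omega\ge C_3$ and $\alpha K\le\beta T_1$

Two clients drive a slowly advancing clock. As it advances, the other clients take turns making a block of coordinates non-stationary. Each does so while a larger pulse occupies its decoys, so the server never activates the block.

**The instance.** Put
$$n=\lfloor\theta_1s\rfloor,\qquad D=\lfloor\theta_2m/k\rfloor,\qquad P=514d_0D+\lceil n/k\rceil+1 .$$
Since $m/k\ge\omega\ge C_0$, we have $D\ge\theta_2m/(2k)\ge\theta_2\omega/2\ge1$.

Choose disjoint coordinate blocks $U_1,U_2,V_1,\dots,V_J$ of size $n$, and a further block $Y$ of size $k(16P+1)$. Their total size is $\mathcal O(\theta_1s+\theta_2m)\le p$. Let $V=\bigcup_bV_b$, and define the orthonormal linear forms
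$$x=\frac1{\sqrt{2n}}\Big(\sum_{j\in U_2}z_j-\sum_{j\in U_1}z_j\Big),\qquad w_b=\frac1{\sqrt n}\sum_{j\in V_b}z_j,\qquad y=\frac1{\sqrt{|Y|}}\sum_{j\in Y}z_j .$$
Set
$$a=\frac{2\varepsilon}{\sqrt n},\qquad A=2Na,\qquad\Gamma_V=A\sqrt n,\qquad\Gamma_Y=8A\sqrt{|Y|},$$
$$\nu=\frac{C_2\varepsilon}{\sqrt{\beta\omega}}\le\varepsilon,\qquad\tau=\frac1{2D\beta\nu},\qquad X=\frac1{4\nu}=4\nu\beta T_1 .$$

Fix a smooth $J$-periodic function $\rho$ with values in $[0,1]$. It equals $1$ within distance $1/2$ of $J\mathbb Z$, and it vanishes at distance at least $1$ from $J\mathbb Z$. Let $S_\Gamma(w)=2\Gamma^2\sin(w/(2\Gamma))$. The losses are
$$f_1=-N\Big(\lambda-\frac\nu{\sqrt{2n}}\Big)\sum_{j\in U_1}z_j,\qquad f_2=-N\Big(\lambda+\frac\nu{\sqrt{2n}}\Big)\sum_{j\in U_2}z_j,$$
$$f_3=-N(\lambda-a)\sum_{j\in V}z_j+N\nu\,\zeta(x-X),$$
$$f_{3+b}=-\rho(\tau x-b)\big[S_{\Gamma_V}(w_b)+S_{\Gamma_Y}(y)\big],\qquad1\le b\le J .$$
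The point $z^0$ equals $1+2\beta(T_1+1)+4\alpha K$ on $U_1\cup U_2$ and zero elsewhere.

**Checking the assumptions.** For small $\theta_1$ and large $C_0$, the losses $f_1,f_2,f_3$ are 1-smooth, with gradients of norm at most 1. We also have $24A\le\lambda$.

Since $\varepsilon^2m\le s$, we have $\Gamma_V\le\Gamma_Y=\mathcal O(\varepsilon+\sqrt{\theta_2/\theta_1})$, which we make at most $1/8$. Once $\theta_1$ and $\theta_2$ are fixed, $\Gamma_Y=\mathcal O(\varepsilon\sqrt{m/s})=\mathcal O(\varepsilon D/\omega)$. Consequently
$$\tau\Gamma_Y=\mathcal O(1/C_2),\qquad\tau\Gamma_V^2=\mathcal O(\nu/C_2^2).$$

We have $|S_\Gamma|\le2\Gamma^2$, $|S_\Gamma'|\le\Gamma$ and $|S_\Gamma''|\le1/2$. The Hessian of $f_{3+b}$ thus has norm at most $1/2+\mathcal O(\tau\Gamma_Y+\tau^2\Gamma_Y^2)$. For large $C_2$, each $f_{3+b}$ is 1-smooth and satisfies $\|\nabla f_{3+b}\|\le1$, $|f_{3+b}|\le1/16$ and
$$|\partial_xf_{3+b}|\le\nu/192\quad\text{whenever }y=0.\tag{8}$$
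Finally, $F(z^0)=0$ and $F\ge-\nu x+\nu\zeta(x-X)-1/16\ge-1/2$. So (5) holds.

**The decoys stay at zero.** From now on we consider only rounds $t\le T_1$. On $Y$, all gradient entries have magnitude at most $8A$, and hence so do the entries of every $c_i^t$. Every server or local update direction therefore has entries of magnitude at most $24A\le\lambda$ on $Y$. Soft thresholding keeps these coordinates at zero in all server and local iterates.

**The clock.** By the choice of $z^0$, the coordinates in $U_1\cup U_2$ remain positive in all iterates. Soft thresholding subtracts the same amount from each of them, so it does not change $x$.

Let $\pi_t=1-(1-\eta)^t$. For $i=1,2$ we have $v_i^t=\pi_t\nabla f_i$. On $U_i$, the entries of $c_i^t$ are the common entry of $\nabla f_i$ times multipliers $\pi_{t'}$ with $t'\le t$. The update at time $t$ replaces the $\min\{k,n\}$ smallest multipliers by $\pi_t$. Both clients therefore have the same multiset of multipliers. Its mean $\bar\pi_t\in[0,1]$ satisfies $\bar\pi_t\ge\pi_{t-\lceil n/k\rceil}$ for $t\ge\lceil n/k\rceil$. The $x$-component of $(c_1^t+c_2^t)/N$ equals $-\nu\bar\pi_t$.

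As long as client 3 has evaluated gradients only where $x\le X$, the term $\zeta$ contributes nothing. By (8), for each $i\ge3$ the entries on $U_1\cup U_2$ of the evaluated gradients, of $v_i$ and of $c_i$ are then at most $\nu/(192\sqrt{2n})$ in magnitude. Hence, in round $t$:

- The server step changes $x$ by $\beta\nu\bar\pi_{t+1}$, up to an error of $\beta\nu/64$.
- Each local step of a client $i\ge3$ changes $x$ by $\alpha\nu\bar\pi_t$, up to an error of $\alpha\nu/64$.

All these points satisfy $|x|\le2\nu(\beta T_1+\alpha K)\le X$. By induction, the description is valid throughout.

Let $t_1$ be the first $t$ with $\pi_t>1/32$, and let $t_2=t_1+\lceil n/k\rceil$. Call $\tau x$ the *phase*. In each round $t\ge t_2$, the phase increments lie in
$$\Big[\frac1{128D},\frac1D\Big]\ \text{for the server},\qquad\Big[\frac\mu{128},\mu\Big]\ \text{for local steps of clients }i\ge3,\tag{9}$$
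where $\mu=\alpha/(\beta D)\le8/(\theta_2C_3)\le1$.

**The pulses are intermittent.** Fix $b$. Let $\rho^t$ be the mean of $\rho(\tau x-b)$ over the $K$ evaluation points of client $3+b$ in round $t$, and let
$$\psi^t=\sum_{t'<t}\eta(1-\eta)^{t-1-t'}\rho^{t'} .$$
We verify (4).

Take $t\ge t_2$, and let $d\le J/2$ be the distance from the phase of $z^t$ to $b+J\mathbb Z$. Suppose $d\ge2$. The function $\rho(\cdot-b)$ is supported on intervals of length 2, and by (9) each of them contains at most $257/\mu$ local phases. If the local phases meet $l\ge1$ of these intervals, then
$$K\mu\ge d-1+(l-1)J\ge ld/2 .$$
Thus $\rho^t\le257l/(K\mu)\le514/d$. In particular, $\rho^t\le1/64$ whenever $d\ge d_0$.

The phases with $d<d_0$ form intervals of length $2d_0$. By (9), each contains at most $257d_0D$ server phases from rounds $t\ge t_2$. During an interval $I$ of such rounds, the server phase advances by at most $|I|/D$, so it meets at most $|I|/(DJ)+2$ of these intervals. Hence at most $|I|/64+514d_0D$ rounds of $I$ have $d<d_0$.

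Adding the $\lceil n/k\rceil+1$ rounds from $t_1-1$ to $t_2-1$, we obtain, for every interval $I$ of rounds,
$$\sum_{t\in I,\ t\ge t_1-1}\rho^t\le|I|/32+P.\tag{10}$$
The rounds before $t_1-1$ contribute at most $\pi_{t_1-1}\le1/32$ to each $\psi^t$. The rest of $\psi$ is a nonnegative combination, of total weight at most 1, of time shifts of the sequence in (10). This proves (4).

**The server never activates $V$.** For client $3+b$, the entries of $v^t$ equal $-8A\psi^t$ on $Y$. They have magnitude at most $A\psi^t$ on $V_b$ and at most $A/8$ on $U_1\cup U_2$, and they vanish elsewhere. By Lemma 4, its control variate has entries of magnitude at most $A/2=Na$ on $V_b$.

The only other client that contributes on $V_b$ is client 3, whose control variate has entries in $[-N(\lambda-a),0]$ there. Therefore $c_j^t\in[-\lambda,a]\subseteq[-\lambda,\lambda]$ for all $j\in V$, and $z^t$ remains zero on $V$.

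For each $t\le T_1$, some $b$ has $\rho(\tau x-b)=1$ at $z^t$. For every $j\in V_b$,
$$\partial_jf(z^t)=-(\lambda-a)-A/N=-\lambda-a .$$
Hence $\|G_\gamma(z^t)\|\ge a\sqrt n=2\varepsilon$ for all $\gamma>0$. Since $T_1\ge\kappa\omega/C_0$, the proof is complete. $\blacksquare$
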